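# Zero Entropy and Self-Optimizing Adaptive LQG Control of Time-Varying, Partially Observed Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—The adaptive linear quadratic Gaussian (LQG) problem is studied for partially observed continuous-time plants of unknown order whose unknown coefficients may vary at any speed. The cost is quadratic in the input and the noise-free output. The coefficients are bounded, the output matrix is Lipschitz, and the plant is uniformly detectable through the cost. One controller, which depends only on the cost weights, is constructed. If the plant has a uniformly stabilizing linear compensator whose impulse response has zero entropy under time shifts, then this controller is almost surely stable and does at least as well in average cost. The entropy condition is exact. For a compact, shift-invariant family of standard LQG problems, in which the observed process has a fixed nondegenerate noise intensity, a self-optimizing controller exists if and only if the optimal feedback laws have zero entropy. The results are asymptotic, and no rate is given.

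**Index Terms**—Adaptive control, entropy, linear-quadratic-Gaussian, partial observation, time-varying systems.

## I. INTRODUCTION

An adaptive controller is self-optimizing if it attains the long-run average cost that would be optimal for the known plant. Duncan, Guo and Pasik-Duncan [1] constructed such a controller for the continuous-time LQG problem with constant coefficients and an observed state. Their controllability and observability assumptions were later weakened in [3]. Two problems are left open at the end of [1]: noisy partial observation, and parameters that vary in time.

Work on the first problem has mostly treated constant plants in discrete time. It covers ARMAX models with a positive real condition [2], stable plants [4], and known compact parameter sets without a common stabilizer [5].

For the second problem there are regret bounds in terms of the variation of the parameters [6], [7], and [7] shows that sublinear regret is impossible in general. These bounds do not yield optimality under persistent variation, even periodic variation. Stability has been obtained for certain persistent variations [8], [9] and for hidden Markov parameters [10]. No necessary and sufficient condition for self-optimization appears to be known.

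This paper treats the two problems together and gives such a condition. For the regular families of LQG problems defined below, self-optimization is possible exactly when the optimal feedback laws have zero topological entropy. Whenever it is possible, it is achieved by one fixed controller that is told nothing about the family. The speed of variation plays no role in the criterion. Arbitrarily fast almost periodic variation is allowed, while arbitrarily slow band-limited variation can defeat every controller.

Several ideas are borrowed. Searching a countable list of controllers goes back to Mårtensson [11], and estimating the norm of the state from inputs and outputs is as in Sontag and Wang [12]. The elimination rule below is a form of the halving algorithm [13]. The weighting rule is the Exp4 algorithm [14], and bandit selection among controllers with a stability test appears in [15]. Entropy was used for the complexity of linear systems in [16] and for the prediction of individual sequences in [17]. The necessity proof combines a likelihood computation in the spirit of [18] with Pinsker's argument that the remote past of a finite-valued stationary process has zero entropy.

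Section II describes the controller and states the two theorems. They are proved in Sections III and IV. Section V contains concluding remarks, and two estimates are verified in the Appendix.

## II. CONTROLLER DESIGN AND MAIN RESULTS

### A. The Optimal LQG Control

The plant is
$$dX=(A(t)X+B(t)U)\,dt+D(t)\,dW,\qquad dY=C(t)X\,dt+E(t)\,dW. \tag{1}$$
Here $W$ is a standard Wiener process, $Y(0)=0$, and $X(0)$ is deterministic or Gaussian and independent of $W$. The observation is $Y$. If $C=I$ and $E=0$, it is $X$ itself.

The weights $Q_1\ge0$ and $Q_2>0$ are known, and the input is scaled so that $Q_2=I$. The cost is
$$J(s,t)=\int_s^t(|Z|^2+|U|^2)\,dr,\qquad Z=Q_1^{1/2}CX. \tag{2}$$
A matrix function is *stable* if its transition matrix satisfies $\|\Phi(t,s)\|\le c\gamma^{t-s}$ for all $t\ge s$ and some $\gamma<1$. The following assumptions are made.

**A1)** The coefficients in (1) are deterministic, bounded and Borel, and $C$ is Lipschitz.

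**A2)** $A+\Gamma Q_1^{1/2}C$ is stable for some bounded Borel function $\Gamma$.

A *controller* is a measurable nonanticipative rule that turns an independent random seed and any continuous observation path into a locally square integrable input. It must be well posed in the usual sense. For each plant with bounded Borel coefficients the loop has a unique solution, and the input is adapted to the seed and the observation that the plant would produce with $U=0$.

A *stabilizing compensator* is a finite-dimensional system
$$dX_c=A_c(t)X_c\,dt+B_c(t)\,dY,\qquad U=C_c(t)X_c,\qquad X_c(0)=0,$$
with bounded Borel coefficients, for which the closed-loop matrix is stable. It may be designed with knowledge of the whole coefficient path, including its future. Its *kernel* is its impulse response $k$, so that $U(t)=\int_0^tk(t,r)\,dY(r)$. Its expected cost on $[s,t]$ is denoted by $J^\circ(s,t)$, and $J^\circ(s,t)\le c(t-s)$.

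*Definition 1:* A *regular family* is a set $\Omega$ of continuous paths $\theta=(A,B,C,D)$ on $\mathbb R$, of fixed dimensions, that is compact for locally uniform convergence and invariant under time shifts. Each path satisfies A1) and A2). The family satisfies A3) below and is of one of two types.

- **(P)** Partial observation: $E$ is a fixed matrix, $EE^T=I$ and $DE^T=0$.
- **(F)** Full observation: $C=I$, $E=0$, and $D$ is a fixed invertible matrix.

**A3)** The Riccati equations
$$-\dot R=A^TR+RA-RBB^TR+C^TQ_1C,\qquad \dot\Sigma=A\Sigma+\Sigma A^T-\Sigma C^TC\Sigma+DD^T$$
have nonnegative solutions that depend continuously on $\theta$ and commute with shifts. With $K=-B^TR$ and $F=\Sigma C^T$, the matrices $A+BK$ and $A-FC$ are stable, uniformly on $\Omega$. In case (F) the conditions on $\Sigma$ and $A-FC$ are omitted, and $\Sigma=0$, $F=D$.

Assumption A3) says that the known problem has its standard solution. It holds if $(A,B)$ and $(A,D)$ are stabilizable and $(A,Q_1^{1/2}C)$ is detectable, uniformly in time and on $\Omega$ (cf. [19]).

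The optimal control for the known plant is $U=K\hat X$. In case (F), $\hat X=X$. In case (P),
$$d\hat X=(A\hat X+BU)\,dt+F(dY-C\hat X\,dt),\qquad \hat X(0)=0. \tag{3}$$
Up to a bounded term its expected cost is
$$J^*_\theta(T)=\int_0^T\left[\operatorname{tr}(D^TRD)+\operatorname{tr}(K\Sigma K^T)\right]dt.$$
The *optimal law* $k_\theta$ is the kernel of this compensator in case (P), and $k_\theta(t,r)=K(t)$ in case (F). A controller is *self-optimizing for* $\Omega$ if, for every $\theta\in\Omega$ and every initial state,
$$\limsup_{T\to\infty}\frac1T\left(J(0,T)-J^*_\theta(T)\right)\le0\quad\text{a.s.} \tag{4}$$

### B. The Entropy of a Feedback Law

Let $\Delta_L=\{(t,r):0\le r\le t\le L\}$. The *window* of a kernel $k$ at time $s$ is
$$k^{s,L}=k(s+\cdot,s+\cdot)\in L^2(\Delta_L).$$

*Definition 2:* For a set $\mathcal K$ of kernels, let $\mathcal N(N,L,\delta)$ be the least number of balls of radius $\delta$ that cover
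$$\{(k^{s,L},k^{s+1,L},\dots,k^{s+N-1,L}):\ k\in\mathcal K,\ s=0,1,2,\dots\},$$
where the norm is the maximum of the $N$ norms in $L^2(\Delta_L)$. The set has *zero entropy* if $N^{-1}\log\mathcal N(N,L,\delta)\to0$ for every integer $L\ge1$ and every $\delta>0$. A kernel $k$ has zero entropy if $\{k\}$ does.

For the optimal laws of a regular family, this means that the unit time shift on them has zero topological entropy.

### C. The Adaptive Controller

A controller started at time $s$ acts on $Y(s+\cdot)-Y(s)$. A *round of size* $\ell\ge2$ is an interval $[s,s+L]$ with $s,\ell$ integers and $L=\ell^4$. A *session* is a block of consecutive rounds.

Each controller below keeps its own *monitor* $\rho$. It starts at zero and is updated at integer times by
$$\rho_{t+1}=(1-1/\ell)\rho_t+\sigma_t,\qquad \sigma_t=\|U\|_{L^2[t,t+1]}+\sup_{t\le r\le t+1}|Y(r)-Y(t)|.$$
The *loss* of a round is the observed quantity
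$$g=\hat J+\ell\rho_{s+L}^2,\qquad \hat J=\int_s^{s+L}|U|^2dt+\ell\sum_a\left|Q_1^{1/2}\big(Y(a+1/\ell)-Y(a)\big)\right|^2, \tag{5}$$
where $a=s,\ s+1/\ell,\ \dots,\ s+L-1/\ell$.

A *step kernel* on $\Delta_L$ is constant and rational on the cells of a grid of mesh $1/q$, for some integer $q$, and vanishes on the diagonal cells. Step kernels form a countable dense subset of $L^2(\Delta_L)$.

A *dictionary* consists of a round size $\ell$, step kernels $k_1,\dots,k_M$, and a nonempty set of words $\mathcal D\subset\{1,\dots,M\}^N$. In a session of $N$ rounds, a word proposes its $i$th letter for the $i$th round. Playing the letter $a$ means applying $k_a$ during the round.

The controller has three levels.

*1) Eliminators.* An eliminator is specified by a dictionary. At the start of each session all words are alive. In each round it plays a letter proposed by the largest number of living words, or the letter 1 if none is alive. The round *fails* if $\rho_{s+L}>\rho_s/2$. In that case the words that proposed the letter are removed.

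*2) Trackers.* A tracker is specified by an eliminator, a second dictionary, and a rational $\eta>0$. It uses the rounds and sessions of the second dictionary. At the start of each session every word has weight one.

- If $\rho_s^2>L$, the round is an *alarm*. A fresh copy of the eliminator is run during it, and the weights are unchanged.
- Otherwise a letter $a$ is drawn with probability $\pi(a)$ equal to the share of the weight held by the words that propose it. It is played, and the weights of those words are multiplied by $\exp(-\eta g/\pi(a))$.

An eliminator or tracker uses finitely many step kernels. Hence it has a *gain bound* $G\ge1$: when it is started at $s$, $|U(t)|\le G\sup_{s\le r\le t}|Y(r)-Y(s)|$.

*3) The supervisor.* List all trackers as $\mathcal T_1,\mathcal T_2,\dots$, with each occurring infinitely often. Choose nondecreasing integers $\ell_i\ge4$ that tend to infinity in steps of at most one, so slowly that
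$$\ell_i^4G_i\le\sqrt{\log i}\quad\text{for large } i. \tag{6}$$
Here $G_i$ is a common gain bound of $\mathcal T_1,\dots,\mathcal T_{\ell_i}$. Session $i$ consists of $i$ rounds of size $\ell=\ell_i$. A pointer $j$ is initially 1.

- If $\rho_s>\log^2i$, the round is an alarm and a fresh copy of $\mathcal T_j$ is run. The pointer then advances by one if $g>\ell\rho_s^2/2$.
- Otherwise a fresh copy of one of $\mathcal T_1,\dots,\mathcal T_{\ell_i}$ is run. It is selected by the weighting rule in 2), with the $\ell_i$ constant words and $\eta=i^{-1/2}$.

The supervisor is denoted by $U^*$. Its input on each grid cell is determined by earlier observations, so it is well posed. It depends only on the weights and on the dimensions of $U$ and $Y$.

### D. The Main Results

**Theorem 1:** Let the plant (1) satisfy A1) and A2), and let it have a stabilizing compensator whose kernel has zero entropy. Under $U^*$, almost surely,
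$$\limsup_{T\to\infty}\frac1T\int_0^T(|X|^2+|U|^2)\,dt<\infty,\qquad \limsup_{T\to\infty}\frac1T\left(J(0,T)-J^\circ(0,T)\right)\le0.$$

The noises in Theorem 1 may be degenerate or correlated.

**Theorem 2:** For a regular family $\Omega$ the following are equivalent.

1. Some controller is self-optimizing for $\Omega$.
2. The set $\{k_\theta:\theta\in\Omega\}$ of optimal laws has zero entropy.
3. $U^*$ is self-optimizing for $\Omega$.

*Remark 1:* The map $\theta\mapsto k_\theta$ is continuous and commutes with shifts, so 2) holds if $\Omega$ itself has zero entropy. A single constant path gives the partially observed problem of [1], with the cost (2), under stabilizability and detectability alone. Further examples, when regular, are the orbit closures of periodic paths, almost periodic paths, and paths with $\dot\theta(t)\to0$ as $|t|\to\infty$.

*Remark 2:* The entropy of the plants is not the criterion. In case (F), let $B=Q_1=I$ and let $A$ range over the skew-symmetric paths with $\|A\|\le1$ and Lipschitz constant at most one. In dimension two or more this family has positive entropy. However, $R=I$ for all its members, so 2) holds.

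*Remark 3:* Consider the observed scalar plant $dX=(a(t)X+U)\,dt+dW$ with $Q_1=1$. Let $\Omega$ consist of all $a$ with $|a|\le1$ and spectrum in $[-\omega,\omega]$. For all signs $\epsilon_j$ it contains
$$\sum_j\epsilon_j\,\frac{\sin^2(\omega t/2-\pi j)}{(\omega t/2-\pi j)^2},$$
which equals $\epsilon_j$ at $t=2\pi j/\omega$. Thus $\Omega$ has positive entropy. The Riccati equation recovers $a$ from $K=-R$, so the optimal laws have positive entropy too. Hence no controller is self-optimizing, for any $\omega>0$, although the past of each path determines its future.

## III. PROOF OF THEOREM 1

Conditioning on $X(0)$ changes $J^\circ(0,T)$ by a bounded amount, so $X(0)$ is taken to be deterministic. The constants $c<\infty$ and $\gamma<1$ may change from line to line. They may depend on the plant, the compensator, and any controller already fixed. They do not depend on time or on the round size being chosen. The symbol $\mathbb E_s$ denotes expectation given the noise up to time $s$ and the draws made before $s$.

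For integer $t$ let
$$x_t=|X(t)|,\qquad \zeta_t=\sigma_t+\sup_{[t,t+1]}|X|,\qquad \xi_t=1+\sup_{t\le r\le t+1}\left(\Big|\int_t^rD\,dW\Big|+\Big|\int_t^rE\,dW\Big|\right).$$
The $\xi_t$ are independent and have uniform Gaussian tails. A controller is *safe* if, whenever it is started at an integer time $s$ from any state,
$$\zeta_t\le c\gamma^{t-s}x_s+c\sum_{j=s}^t\gamma^{t-j}\xi_j,\qquad t\ge s. \tag{7}$$

**Lemma 1:** There is a $\gamma_0<1$ such that, for every input and all integers $s\le t$,
$$x_t\le c\gamma_0^{t-s}x_s+c\sum_{j=s}^{t-1}\gamma_0^{t-j}(\sigma_j+\xi_j), \tag{8}$$
$$\sum_{j=s}^{t-1}\zeta_j^2\le c\Big(x_s^2+J(s,t)+\sum_{j=s}^{t-1}\xi_j^2\Big). \tag{9}$$

The proof is in the Appendix. Three further estimates are used repeatedly.

First, if a monitor is started at $s_0$ and $1-1/\ell\ge\gamma_0$, then (8) gives
$$x_t\le c(\rho_t+\nu_t),\qquad \nu_t=1+\gamma_0^{t-s_0}x_{s_0}+\sum_{j=s_0}^{t-1}\gamma_0^{t-j}\xi_j. \tag{10}$$
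This also holds for the supervisor, since only finitely many of its steps have $1-1/\ell<\gamma_0$. For a round starting at $s$, put $n_s=\nu_s+\sum_{j=s}^{s+L-1}\xi_j$.

Second, if the input has gain bound $G$ on $[s,s+L]$, Gronwall's inequality applied to the running supremum of $|X|+|Y-Y(s)|$ gives
$$\zeta_t\le e^{cGL}\Big(x_s+\sum_{j=s}^t\xi_j\Big),\qquad s\le t<s+L. \tag{11}$$

Third, suppose that $\sigma_t\le c\gamma^{t-s}x_s+w_t$ during a round and that $1-1/\ell\ge\gamma$. Since $(1-1/\ell)^L\le e^{-\ell^3}$,
$$\rho_{s+L}\le cLe^{-\ell^3}(\rho_s+x_s)+\sum_{t=s}^{s+L-1}(1-1/\ell)^{s+L-1-t}w_t. \tag{12}$$
The coefficients in the last sum add up to at most $\ell$.

Below, $J$ and $J^\circ$ without arguments refer to one round.

**Lemma 2:** For each round there is a deterministic $\beta\ge0$, independent of the controller, with the following properties for all the controllers above.

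1. The measured cost satisfies
$$|\mathbb E_s\hat J-\mathbb E_sJ-\beta|\le c\ell^{-1/2}(\mathbb E_sJ+x_s^2+L). \tag{13}$$
2. Suppose that $\mathbb E_sJ\le J_0+cx_s^2$ with $0\le J_0\le cL$, and that $\mathbb E_s\sigma_t^2\le c(1+\gamma^{2(t-s)}x_s^2)$ during the round. Then, for large $\ell$,
$$\mathbb E_sg\le\beta+J_0+c(\ell^{-1/2}L+\rho_s^2+\nu_s^2). \tag{14}$$

*Proof:* Part 1) is verified in the Appendix. For 2), the computation in (12), applied to conditional $L^2$ norms, gives $\ell\,\mathbb E_s\rho_{s+L}^2\le c(\ell^3+\rho_s^2+x_s^2)$. Add the bound on $\mathbb E_s\hat J$ from (13), and use (10) and $\ell^3=L/\ell$. ∎

Under a step kernel the loop is linear. Its solution is the sum of a *free response* to $X(s)$ and a centered *noise response*.

**Lemma 3:** For each $\ell$ there are step kernels $k_1,\dots,k_M$ and, for each $N$, a set $\mathcal D\subset\{1,\dots,M\}^N$ with $\log|\mathcal D|=o(N)$, such that the following holds. For a session starting at any integer time, $\mathcal D$ contains a *correct word*. When its letter is played in a round $[s,s+L]$ of the session:

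- the free response satisfies $\zeta_t\le c\gamma^{t-s}x_s$;
- the noise response satisfies $\mathbb E\zeta_t^2\le c$ and $\mathbb EJ\le J^\circ+1$.

*Proof:* Restart the compensator at time $s$ with $X_c(s)=0$, so that it applies the kernel $k^{s,L}$. Stability of the loop gives the two bounds on $\zeta_t$. The expected cost of its noise response is at most $J^\circ$, because the loop started at time zero is the sum of this centered response and an independent term.

Now use a step kernel $k'$ with $\|k'-k^{s,L}\|\le\delta\le1$, and mark the new signals by primes. Then
$$U'-U=\int(k'-k^{s,L})\,dY+\int k'C(X'-X)\,dr.$$
Apply the Cauchy–Schwarz inequality, the Itô isometry and Gronwall's inequality. The quantity $\sup|X'-X|+\sup|Y'-Y|+\|U'-U\|_{L^2}$ is then at most $c_L\delta x_s$ for the free responses. For the noise responses its root mean square is at most $c_L\delta$. The constant $c_L$ depends on $L$ but not on $s$. Thus the asserted bounds hold for $k'$ if $\delta=\delta(L)$ is small.

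The windows $k^{s,L}$ form a totally bounded set. Choose $k_1,\dots,k_M$ so that every window is within $\delta/2$ of one of them. Take a cover with $\mathcal N(NL,L,\delta/4)$ balls, and choose one window sequence in each ball. For each chosen sequence, put into $\mathcal D$ a word that approximates its entries numbered $0,L,\dots,(N-1)L$ within $\delta/2$. This word approximates the same entries of every sequence in that ball within $\delta$. Zero entropy gives $\log|\mathcal D|=o(N)$. ∎

**Lemma 4:** Some eliminator is safe.

*Proof:* Use the dictionaries of Lemma 3 with a large fixed $\ell$. By (10)–(12) and superposition, there is a $G_0\ge1$, independent of $N$, such that
$$\rho_{s+L}\le G_0(\rho_s+n_s)\ \text{ for every letter},\qquad \rho_{s+L}\le\tfrac14\rho_s+G_0n_s\ \text{ for the correct letter}.$$
Let $\rho^-$ and $\rho^+$ be the values of the monitor at the start and end of a session. Let $\bar n$ be the largest $n_s$ in the session.

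If the correct word is removed in the round starting at $s$, then $\rho_s\le4G_0n_s$. Hence $\rho^+\le c_N\bar n$ for a constant $c_N$.

Suppose instead that the correct word survives. Each failure removes at least a fraction $1/M$ of the living words, so there are at most $M\log|\mathcal D|$ failures. Every other round at least halves the monitor. Therefore
$$\rho^+\le2^{-N}(2G_0)^{M\log|\mathcal D|}\rho^-+c_N\bar n.$$

Since $\log|\mathcal D|=o(N)$, $N$ can be fixed so that $\rho^+\le\rho^-/2+c_N\bar n$ in both cases. Iteration bounds the monitor at the start of each session by an expression of the form (7). Then (10) and (11) give (7). ∎

The next lemma is the standard Exp4 estimate [14].

**Lemma 5:** Consider one session of the weighting rule with $M$ letters. Let $\chi_i$ indicate that round $i$ is not an alarm. Let $\bar g_i(a)$ be the conditional mean of its loss if $a$ is played, and let $v_i$ bound the conditional second moments for all letters. For each $d\in\mathcal D$, with expectations conditioned on the start of the session,
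$$\mathbb E\sum_i\chi_i(g_i-\bar g_i(d_i))\le\eta^{-1}\log|\mathcal D|+\eta M\,\mathbb E\sum_i\chi_iv_i. \tag{15}$$

*Proof:* Let $a_i$ be the letter drawn and $\pi_i$ its probability. The total weight is multiplied by
$$1-\pi_i+\pi_ie^{-\eta g_i/\pi_i}\le\exp(-\eta g_i+\eta^2g_i^2/\pi_i).$$
The final total weight is at least the final weight of $d$. Taking logarithms,
$$\sum\chi_ig_i-\sum\chi_ig_i1_{\{a_i=d_i\}}/\pi_i\le\eta^{-1}\log|\mathcal D|+\eta\sum\chi_ig_i^2/\pi_i.$$
Taking expectations gives (15). ∎

**Lemma 6:** For each $\varepsilon>0$ there is a safe tracker that, when started at any integer time $s_0$, satisfies
$$\mathbb E_{s_0}J(s_0,t)\le J^\circ(s_0,t)+\varepsilon(t-s_0)+c_\varepsilon(1+x_{s_0}^2),\qquad t\ge s_0.$$

*Proof:* Fix a safe eliminator, and use a dictionary from Lemma 3. The parameters are chosen in the order $\ell,\eta,N$.

If $\ell$ is large, (7), (10) and (12) give $\rho_{s+L}\le\rho_s/2+c_\ell n_s$ in alarm rounds, with $c_\ell$ depending on $\ell$. In the other rounds the same bound follows from (10), (11) and $\rho_s\le\sqrt L$. As in Lemma 4, the tracker is safe.

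Lemma 2-2) applies to the correct letter with $J_0=J^\circ+1$. In an alarm round it applies to the eliminator with $J_0=cL\le c\rho_s^2$. In both cases the conditional mean loss is at most
$$\beta+J^\circ+c(\ell^{-1/2}L+\rho_s^2+\nu_s^2).$$
By (11), $\chi_iv_i\le c_\ell\nu_s^4$, where $c_\ell$ does not depend on $\eta$ or $N$.

Let $s_1$ be the first start of a session with $\gamma_0^{s_1-s_0}x_{s_0}\le1$. For $s\ge s_1$, $\mathbb E_{s_0}\nu_s^4\le c$. Choose $\eta$ small and then $N$ large, so that the right side of (15) has mean at most $N$ for sessions starting at or after $s_1$. Summing over all rounds of the complete sessions in $[s_1,t]$ gives
$$\mathbb E_{s_0}\sum(\hat J+\ell\rho_{s+L}^2)\le\mathbb E_{s_0}\sum(\beta+J^\circ+c\ell^{-1/2}L+c\rho_s^2).$$

Use (13) and (10) to replace $\hat J-\beta$ by $J$. If $\ell\ge c$, each term $\ell\rho_{s+L}^2$ absorbs the term $c\rho_s^2$ of the next round. Thus
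$$(1-c\ell^{-1/2})\,\mathbb E_{s_0}\sum J\le\sum(J^\circ+c\ell^{-1/2}L)+c\,\mathbb E_{s_0}\rho_{s_1}^2.$$
Since $J^\circ\le cL$, a large $\ell$ makes the excess per unit time at most $\varepsilon$.

The omitted part of $[s_0,t]$ has length at most $c_\varepsilon(1+\log(1+x_{s_0}))$. By safety, its expected cost and $\mathbb E_{s_0}\rho_{s_1}^2$ are both at most $c_\varepsilon(1+x_{s_0}^2)$. ∎

*Proof of Theorem 1:* Fix $\varepsilon>0$ and a tracker $\mathcal T$ from Lemma 6. The rounds, sessions and monitor are now those of the supervisor.

*Step 1: the pointer stops.* For large $i$, session $i$ ends before time $i^3$. By the Borel–Cantelli lemma, almost surely for large $i$, $\xi_t\le\log i$ and $\nu_t\le c\log i$ up to the end of session $i$.

In an alarm round of such a session, (10) gives $x_s\le c\rho_s$. If $\mathcal T$ is run, then $\zeta_t\le c\gamma^{t-s}\rho_s+c\log i$. From (5),
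$$\hat J\le2J+c\ell^2\sum_{t=s}^{s+L-1}\xi_t^2.$$
With (12) and (6) this gives
$$g\le c\rho_s^2+c\ell^6\log^2i\le c\rho_s^2.$$
For large $i$ the right side is less than $\ell\rho_s^2/2$. Since $\mathcal T$ occurs infinitely often in the list, the pointer advances only finitely often. Whichever tracker it stops at, all later alarm rounds satisfy
$$g\le\ell\rho_s^2/2. \tag{16}$$

*Step 2: a rough bound.* By (16), the monitor decreases over each late alarm round. By (6) and (11), it is at most $i^{o(1)}$ after any other late round of session $i$. Hence $\rho_s+x_s\le i^{o(1)}$ at the starts of all rounds of session $i$, almost surely.

Eventually only $\mathcal T_1,\dots,\mathcal T_{\ell_i}$ are used. By (11), the conditional variances of $J$ and $\hat J$ are then at most $i^{o(1)}$.

Let $T$ be the end of session $I$, so that $T\ge I^2/2$, and let sums run over the rounds in $[0,T]$. The strong law for martingale differences gives
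$$\sum(J-\mathbb E_sJ)=o(T),\qquad \sum(\hat J-\mathbb E_s\hat J)=o(T). \tag{17}$$
There are $o(T)$ rounds, and $\sum_{t\le T}\nu_t^4=O(T)$ almost surely. By the Cauchy–Schwarz inequality, $\sum\nu_s^2=o(T)$.

*Step 3: comparison with $\mathcal T$.* Let $S_i$ be the sum of $\chi(g-\bar g(\mathcal T))$ over session $i$. By (6) and (11), $\chi g\le i^{o(1)}n_s^2$ for every available tracker, with a deterministic factor $i^{o(1)}$. Hence $\mathbb ES_i^2\le i^{2+o(1)}$.

By Lemma 5, the conditional mean of $S_i$ at the start of the session is at most $i^{1/2+o(1)}$. Since $\sum_i\mathbb ES_i^2/i^4<\infty$, martingale convergence and Kronecker's lemma give $\sum_{i\le I}S_i\le o(I^2)$.

By Lemmas 2 and 6, for large $i$,
$$\bar g(\mathcal T)\le\beta+J^\circ+2\varepsilon L+\ell\rho_s^2/2+c\nu_s^2.$$
Combining this with (16),
$$\sum(\hat J+\ell\rho_{s+L}^2)\le\sum(\beta+\ell\rho_s^2/2)+J^\circ(0,T)+2\varepsilon T+o(T).$$
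The round preceding one of size $\ell$ has size at least $\ell-1\ge\ell/2+1$. Therefore
$$\sum(\hat J-\beta)+\sum\rho_s^2\le J^\circ(0,T)+2\varepsilon T+o(T). \tag{18}$$

*Step 4: the true cost.* Since $\ell_i\to\infty$, it follows from (10), (13) and (17) that
$$J(0,T)\le\sum(\hat J-\beta)+o\Big(J(0,T)+\sum\rho_s^2+T\Big).$$
With (18), this gives $J(0,T)\le J^\circ(0,T)+2\varepsilon T+o(T)$. A session has length $o(T)$, so the bound extends to all $T$. Letting $\varepsilon\to0$ along a sequence proves the second assertion. The first then follows from (9). ∎

## IV. PROOF OF THEOREM 2

Clearly 3) implies 1). For any input, Itô's formula gives
$$J(0,T)+\big[X^TRX\big]_0^T=\int_0^T\left[\operatorname{tr}(D^TRD)+|U-KX|^2\right]dt+2\int_0^TX^TRD\,dW. \tag{19}$$

### A. Sufficiency

Assume 2), so that each $k_\theta$ has zero entropy.

In case (P), the optimal loop is triangular in $(X,X-\hat X)$, with stable diagonal blocks. The second moment of $X-\hat X$ approaches $\Sigma$ exponentially. By (19), $J^\circ(0,T)=J^*_\theta(T)+O(1)$, and Theorem 1 gives (4).

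In case (F), use the compensator $dX_c=\alpha(dY-X_c\,dt)$, $U=KX_c$. Its kernel $\alpha e^{-\alpha(t-r)}K(t)$ has zero entropy. With $v=X-X_c$,
$$dX=((A+BK)X-BKv)\,dt+D\,dW,\qquad dv=-\alpha v\,dt+dX.$$
Let $P$ be the bounded, uniformly positive solution of $\dot P+(A+BK)^TP+P(A+BK)=-I$. For large $\alpha$, the noise-free derivative of $X^TPX+|v|^2$ is at most $-|X|^2/2-\alpha|v|^2$. Thus the compensator is stabilizing, and $\mathbb E\int_0^T|v|^2dt\le c(1+T)/\alpha$.

By (19), $J^\circ(0,T)\le J^*_\theta(T)+cT/\alpha+O(1)$. Apply Theorem 1 and let $\alpha\to\infty$. This proves 3).

### B. Necessity

Let a controller be self-optimizing for $\Omega$. Give $X(0)$ the law $N(0,\Sigma(0))$, and put $\tilde U=U-K\hat X$ and $\tilde X=X-\hat X$. Define
$$O=Y,\quad b=C\hat X\quad\text{in case (P)};\qquad O=D^{-1}X,\quad b=D^{-1}(AX+BU)\quad\text{in case (F)}.$$
Let $\mathcal G_t$ be generated by the seed and by $O$ on $[0,t]$.

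For fixed $\theta$, Kalman filtering gives $\mathbb E[\tilde X(t)\mid\mathcal G_t]=0$ and
$$dO=b\,dt+dV,\qquad d\hat X=((A+BK)\hat X+B\tilde U)\,dt+F\,dV, \tag{20}$$
where $V$ is a $\mathcal G_t$-Wiener process.

For each $\theta$, the processes $\hat X$, $\tilde U$ and $b$ are functionals of the seed and $O$. They are locally square integrable for every continuous path. Hence, given the seed, the law of $O$ on a finite interval is equivalent to Wiener measure, with density $\exp(\int b^TdO-\frac12\int|b|^2dt)$ [20, Th. 7.7].

The argument has three parts. The controller must imitate the optimal law (Lemma 7). To do so it must know that law arbitrarily far in advance (Lemma 8). Noisy observations can supply this knowledge only if the entropy is zero (Lemma 9).

**Lemma 7:** For each $\theta$, $T^{-1}\int_0^T|\tilde U|^2dt\to0$ in probability.

*Proof:* By (4) and (9), $\int_0^T|X|^2dt=O(T)$ almost surely. So the stochastic integral in (19) is $o(T)$, and $[T,T+\sqrt T]$ contains a time at which $|X|^2=O(\sqrt T)$. Using (19) at that time gives
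$$\int_0^T|\tilde U-K\tilde X|^2dt\le\int_0^T\operatorname{tr}(K\Sigma K^T)\,dt+o(T).$$
The process $\tilde X$ is Gaussian, with covariance $\Sigma$ and exponentially decaying correlations. Thus the right side equals $\int_0^T|K\tilde X|^2dt+o(T)$ in probability.

Let $\tau$ be the first time that $\int_0^t|\tilde U|^2dr=\Lambda T$. For a large constant $\Lambda$, the last inequality shows that $\mathbb P(\tau\le T)\to0$. Put
$$S_T=\frac1T\int_0^{T\wedge\tau}\big(|\tilde U|^2-2\tilde U^TK\tilde X\big)\,dt.$$
These variables are bounded in $L^2$, and their positive parts tend to zero in probability. Hence $\limsup\mathbb ES_T\le0$. Since $\tau$ is a $\mathcal G_t$-stopping time, the cross term has mean zero. The lemma follows. ∎

Now let $\theta$ be random and independent of the seed, with a law $\mu$ on $\Omega$ that is invariant under the unit shift. Let $\mathbb P$ be the joint law of $\theta$, the seed and $O$.

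Fix $L$ and a finite Borel partition of the compact set $\mathcal C=\{k_\theta^{0,L}:\theta\in\Omega\}$. Let $\kappa_s$ be the cell that contains $k_\theta^{s,L}$. For a block length $N$, write $\kappa^{(j)}=(\kappa_{jN},\dots,\kappa_{jN+N-1})$.

**Lemma 8:** For each $N$ there are $\mathcal G_{jN}$-measurable guesses of $\kappa^{(j)}$ whose error probabilities, averaged over $0\le j<T/N$, tend to zero as $T\to\infty$.

*Proof:* Let $j$ be uniform in this range, $t=jN$, and $N'=N+L$. Constants in this proof may depend on $N'$. Fix $\varepsilon\in(0,1)$ and consider the event
$$\int_t^{t+N'}|\tilde U|^2dr\ge\varepsilon.$$
Let $p(\theta)$ be its probability given $\theta$ and $\mathcal G_t$. Let $q(\theta)$ be its probability when $O$ is instead continued after time $t$ as a Wiener process and fed to the controller. The law of $(O,U)$ under this *Wiener continuation* does not depend on $\theta$.

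Under the continuation, $\hat X$ solves a linear equation driven by $dO$ and $\tilde U$. Let $\hat X^0$ be its solution from $\hat X(t)$ with $\tilde U$ replaced by zero, and let $U^0_\theta=K\hat X^0$. Until the above integral reaches $\varepsilon$,
$$|\hat X-\hat X^0|\le c\sqrt\varepsilon,\qquad \|U-U^0_\theta\|_{L^2}\le c\sqrt\varepsilon. \tag{21}$$

Stop when the integral reaches $\varepsilon$, or at $t+N'$. The relative entropy of the stopped Wiener continuation with respect to the stopped true law is half the mean of $\int|b|^2dr$ under the continuation. By (21), this is at most $c(1+|\hat X(t)|^2)$. The data processing inequality therefore gives
$$q(\theta)\log(1/p(\theta))\le\log2+c(1+|\hat X(t)|^2).$$
By Lemma 7, $p(\theta)\to0$ in probability. By Lemma 7 and (20), $\hat X(t)$ is bounded in probability. Hence $q(\theta)\to0$ in probability.

Let $\theta'$ be a conditionally independent copy of $\theta$ given $\mathcal G_t$. Then $q(\theta')\to0$ in probability as well. Under the Wiener continuation, (21) shows that
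$$S=\|U^0_\theta-U^0_{\theta'}\|^2_{L^2[t,t+N']}\le c\varepsilon$$
with probability at least $1-q(\theta)-q(\theta')$.

Given $\theta$, $\theta'$ and $\mathcal G_t$, the variable $S$ is the squared norm of a Gaussian vector. So its second moment is at most three times its squared mean. By the Paley–Zygmund inequality, $S$ is at least half its mean with probability at least $1/12$. If $q(\theta)+q(\theta')<1/12$, its mean is therefore at most $2c\varepsilon$.

Up to a term known at time $t$, $U^0_\theta$ equals $\int k_\theta\,dO$ in case (P) and $\int k_\theta D\,dO$ in case (F). The Itô isometry then yields
$$\|k_\theta^{t,N'}-k_{\theta'}^{t,N'}\|^2\le c\varepsilon.$$
Since $\varepsilon$ is arbitrary, this distance tends to zero in probability.

Both windows have the same law, which does not depend on $t$, and $\kappa^{(j)}$ is a fixed finite-valued Borel function of the window. By Lusin's theorem, its values at $\theta$ and $\theta'$ agree with probability tending to one. The most probable value given $\mathcal G_t$ is at least as good a guess as the value at $\theta'$. ∎

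Write $\mathsf H$ for Shannon entropy, $h$ for the entropy rate of a stationary finite-valued process, and $\mathrm{KL}$ for relative entropy.

**Lemma 9:** $h(\kappa)=0$.

*Proof:* Fix a small $\delta>0$. Partition $\Omega$ into finitely many Borel sets on each of which $\kappa_0$ is constant and the restrictions of $A,B,C,F$ to $[0,1]$ vary by at most $\delta$ in the supremum norm. Choose a representative of each set.

Let $\Theta_s$ be the set that contains the shift of $\theta$ by $s$. On $[s,s+1)$, copy coefficients $\bar A,\bar B,\bar C,\bar F$ from the representative of $\Theta_s$. The process $\Theta$ is stationary, and $\kappa_s$ is a function of $\Theta_s$.

Let $\mathbb Q$ be the law under which $\theta$ has law $\mu$, but the controller is run on
$$d\bar X=(\bar A\bar X+\bar BU)\,dt+\bar F\,dW,\qquad \bar X(0)=0.$$
The observation is $dO=\bar C\bar X\,dt+dW$ in case (P), and $O=D^{-1}\bar X$ in case (F). Let $\bar b$ be the corresponding drift functional of $O$. Under $\mathbb Q$, the observations before an integer time $t$ depend on $\theta$ only through $\Theta_0,\dots,\Theta_{t-1}$.

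Let $\tau$ be the first time that $\int_0^t|\tilde U|^2dr=T$. By Lemma 7, $\mathbb P(\tau\le T)\to0$. By (20), $\mathbb E\int_0^{T\wedge\tau}(|\hat X|^2+|U|^2)\,dt\le cT$. It follows that
$$\mathbb E\int_0^{T\wedge\tau}|b-\bar b|^2dt\le c\delta^2T, \tag{22}$$
with $c$ independent of $\delta$. In case (F) this is immediate, since $\bar b=D^{-1}(\bar AX+\bar BU)$.

In case (P), $\bar b=\bar C\bar X$, where $\bar X$ is computed from $O$ by (3) with barred coefficients. Under $\mathbb P$, the difference $z=\hat X-\bar X$ satisfies
$$dz=(\bar A-\bar F\bar C)z\,dt+\big[(A-\bar A-\bar F(C-\bar C))\hat X+(B-\bar B)U\big]dt+(F-\bar F)\,dV.$$
For small $\delta$, $\bar A-\bar F\bar C$ is stable with uniform constants. The forcing coefficients are $O(\delta)$. This gives (22).

Let $\mathbb P'$ follow $\mathbb P$ until $\tau$ and the conditional law of $\mathbb Q$ afterwards. On $[0,T]$ its total variation distance from $\mathbb P$ tends to zero, and $\theta$ still has law $\mu$. By the density formula and (22),
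$$\mathrm{KL}(\mathbb P'\,\|\,\mathbb Q)\le c\delta^2T.$$

Let $T$ be a multiple of $N$, and split $\Theta$ and $O$ into blocks of length $N$. Apply the chain rule for relative entropy to the variables
$$\text{seed},\ \Theta^{(0)},\ O^{(0)},\ \Theta^{(1)},\ O^{(1)},\ \dots$$
Under $\mathbb Q$, the conditional law of $\Theta^{(j)}$ given its predecessors in this list is its $\mu$-conditional law given the earlier $\Theta$ blocks. Keep only the terms for the $\Theta$ blocks. With primes denoting entropy under $\mathbb P'$,
$$c\delta^2T\ge\sum_j\Big[\mathsf H(\Theta^{(j)}\mid\Theta^{(<j)})-\mathsf H'(\Theta^{(j)}\mid\Theta^{(<j)},\mathcal G_{jN})\Big]. \tag{23}$$

The first terms add up to at least $Th(\Theta)$. Since $\kappa^{(j)}$ is a function of $\Theta^{(j)}$, each subtracted term is at most
$$\mathsf H'(\kappa^{(j)}\mid\mathcal G_{jN})+\mathsf H(\Theta^{(0)})-\mathsf H(\kappa^{(0)}).$$
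The guesses of Lemma 8 also have vanishing average error under $\mathbb P'$. By Fano's inequality, $\sum_j\mathsf H'(\kappa^{(j)}\mid\mathcal G_{jN})=o(T)$.

Dividing (23) by $T$ and letting $T\to\infty$ gives
$$c\delta^2\ge h(\Theta)-\frac1N\mathsf H(\Theta^{(0)})+\frac1N\mathsf H(\kappa^{(0)}).$$
As $N\to\infty$, the right side tends to $h(\kappa)$. Since $\delta$ is arbitrary, $h(\kappa)=0$. ∎

To complete the proof, let $\Xi\subset\mathcal C^{\mathbb Z}$ be the image of $\Omega$ under the continuous map $\theta\mapsto(k_\theta^{s,L})_{s\in\mathbb Z}$. Every shift-invariant probability on $\Xi$ is the image of an invariant probability on $\Omega$: take any lift, average its shifts, and pass to a weak limit.

By Lemma 9, every finite partition of the zeroth coordinate has entropy rate zero under such a measure. These partitions and their shifts generate the Borel sets, so the measure has zero entropy.

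The variational principle states that the topological entropy of a continuous map on a compact metric space is the supremum of the entropies of its invariant probabilities [21, Th. 8.6]. Hence the shift on $\Xi$ has zero topological entropy, and $\log\mathcal N(N,L,\delta)=o(N)$ for every $\delta$. Since $L$ is arbitrary, 2) holds. ∎

## V. CONCLUDING REMARKS

For regular families, the existence of a self-optimizing controller is decided by the entropy of the optimal feedback laws. If the entropy is zero, the laws can be learned with no knowledge of the plant's order, of a stabilizing feedback, or of the form of the variation. If it is positive, every controller fails on some plant in the family.

The controller $U^*$ establishes what is achievable and is not intended as a practical algorithm. Rates and efficient designs for specific zero-entropy classes remain to be found. So does the least excess cost when the entropy is positive.

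Some restriction on the cost, such as the form (2), is needed. A cost on state coordinates that cannot be identified may exclude self-optimization even for constant plants, as a discrete-time example in [5] shows.

## APPENDIX

*Proof of Lemma 1:* Write
$$dX=(A+\Gamma Q_1^{1/2}C)X\,dt+(BU-\Gamma Z)\,dt+D\,dW.$$
Use variation of constants, and integrate the noise term by parts on each unit interval. By A2),
$$x_t\le c\gamma^{t-s}x_s+c\sum_{j=s}^{t-1}\gamma^{t-j}\big(J(j,j+1)^{1/2}+\xi_j\big). \tag{24}$$
Also $\zeta_j\le c(x_j+\|U\|_{L^2[j,j+1]}+\xi_j)$. Squaring and summing gives (9).

Let $\Phi$ be the transition matrix of $A$. On $[j,j+1]$, $CX$ is the sum of $C(t)\Phi(t,j)X(j)$, which has Lipschitz constant at most $cx_j$, and a term bounded by $c(\sigma_j+\xi_j)$. The integral of $CX$ over any subinterval has norm at most $2(\sigma_j+\xi_j)$. Averaging over subintervals of length $h\le1$ gives
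$$\sup_{[j,j+1]}|CX|\le chx_j+ch^{-1}(\sigma_j+\xi_j).$$
The same bound therefore holds for $J(j,j+1)^{1/2}$. Insert it in (24), and let $y_t$ be the resulting right side. Then $x_t\le y_t$ and
$$y_{t+1}\le\gamma(1+ch)y_t+ch^{-1}(\sigma_t+\xi_t).$$
For small $h$, $\gamma_0=\gamma(1+ch)<1$, and (8) follows. ∎

*Proof of Lemma 2-1):* Absorb $Q_1^{1/2}$ into $C$, $E$ and $Y$, and let $h=1/\ell$. For a sampling interval $[a,a+h]$ put
$$e_a^2=h+\mathbb E_s\Big[h|X(a)|^2+\int_a^{a+h}(|X|^2+|U|^2)\,dt\Big].$$
Since $C$ is Lipschitz, on this interval
$$Z(t)=Z(a)+C(t)\int_a^tD\,dW+r(t),\qquad \mathbb E_s|r(t)|^2\le che_a^2.$$
Thus $Y(a+h)-Y(a)=hZ(a)+V_a+\int_a^{a+h}r\,dt$, where
$$V_a=\int_a^{a+h}E\,dW+\int_a^{a+h}C(t)\int_a^tD\,dW\,dt.$$
The variable $V_a$ is centered, independent of $Z(a)$, and unaffected by the control. It satisfies $\mathbb E|V_a|^2\le ch$.

The conditional $L^2$ norms of $hZ(a)+V_a$ and $\int r\,dt$ are at most $ce_a$ and $ch^{3/2}e_a$, respectively. Therefore
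$$h^{-1}\mathbb E_s|Y(a+h)-Y(a)|^2=h\,\mathbb E_s|Z(a)|^2+h^{-1}\mathbb E|V_a|^2+O(\sqrt h\,e_a^2).$$
Since $\mathbb E_s\int_a^{a+h}|Z-Z(a)|^2dt\le che_a^2$, also
$$\mathbb E_s\int_a^{a+h}|Z|^2dt=h\,\mathbb E_s|Z(a)|^2+O(\sqrt h\,e_a^2).$$
Set $\beta=h^{-1}\sum_a\mathbb E|V_a|^2$. By (9), $\sum_ae_a^2\le c(\mathbb E_sJ+x_s^2+L)$. Summing over $a$ proves (13). ∎
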